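\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}

\title{Optimal Polynomial-Time Estimation in Binary Regression\\ with Gaussian Design and General Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a unit vector $r^*\in\R^d$ from $n$ i.i.d.\ samples with $x_i\sim N(0,I_d)$ and $y_i|x_i\sim{\rm Bernoulli}(f(x_i^\top r^*))$. For the logistic link, recent works found the minimax rate and showed that a gradient method attains it. We determine what efficient algorithms can attain link by link. The answer depends on one function $J$, where $J(\sigma)/\sigma^2$ is the Fisher information of the link after Gaussian smoothing at scale $\sigma$. For every measurable link with $\lambda=\E_{g\sim N(0,1)}[gf(g)]>0$, a gradient method that learns its own loss reaches error $\eps$ from
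\[
n\asymp d\Big(\frac1{\lambda^2}+\int_\eps^1\frac{dt}{tJ(t)}\Big)
\]
samples, provided that $d\ge\log^2n$. It needs no knowledge of $f$ when $\eps\gtrsim(\log^2 n)/d$, or when $f$ and $1-f$ are log-concave. For every monotone link and all $\eps\le\lambda^3$, this sample size is minimax optimal up to a universal constant. For non-monotone links it can exceed the minimax one by a polynomial factor, and we show that this loss is unavoidable. Assume the subexponential hardness of learning with errors. Then, for every H\"older link with $f$, $1-f$ and $\lambda$ bounded away from zero, no polynomial-time estimator with confidence $1-e^{-d}$ improves on the displayed sample size by more than a polylogarithmic factor. The same holds at constant confidence for a link that is close to $f$.
\end{abstract}

\section{Introduction}
Binary regression describes a label through a function of one linear form of the covariates. We work with Gaussian covariates and place almost no restriction on this function, called the link. Below, $g$ denotes a standard Gaussian variable.

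\begin{assumption}\label{ass:model}
The pairs $\{(x_i,y_i)\}_{i=1}^n$ are i.i.d., with $x_i\sim N(0,I_d)$ and $y_i|x_i\sim{\rm Bernoulli}(f(x_i^\top r^*))$ for an unknown $r^*\in\mathbb S^{d-1}$. The link $f:\R\to[0,1]$ is measurable and $\lambda:=\E[gf(g)]>0$.
\end{assumption}

Logistic regression with parameter $\theta^*=Rr^*$ is the case $f(z)=s(Rz)$, where $s(a)=1/(1+e^{-a})$. Chen and Mazumdar \cite{CM1} asked two questions about this case: how well does gradient descent estimate the parameter, and what is the best possible rate? Their sharper estimator finds the direction by descending the ReLU loss in place of the logistic loss. This yields the error $\tilde O(\sqrt{d/(nR)}+d/n)$ for $R\ge1$, which is nearly minimax \cite{HM,MM}.

That choice of loss suits links that resemble a step at the origin. For a general link it is unclear which loss to descend, what the rate should be, and whether an efficient algorithm can attain it. This paper answers these questions. Since the norm of the parameter is part of the link, our target is the direction $r^*$.

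\subsection{Related Works}
\noindent\textbf{Specific links.} For the logistic link, the minimax direction rate is due to \cite{HM}. It is attained efficiently up to logarithmic factors in \cite{MM}, and by the maximum likelihood estimator when $n\gtrsim Rd$ \cite{CLM}; see \cite{KvdG} for the probit model. In the same regime, \cite{CM2} settles the estimation of the norm. For biased halfspaces with random label flips, \cite{DDKWZ} gives an efficient algorithm and statistical query evidence of a computational gap.

\noindent\textbf{General links.} The average of $y_ix_i$ has direction error $O(\lambda^{-1}\sqrt{d/n})$ for any link \cite{Bri,PVY}. Sliced inverse regression \cite{Li}, iterative refinement \cite{HJS} and the Isotron \cite{KS,KKKS} also handle unknown links, and \cite{KSp} obtains asymptotic efficiency for smooth ones. These guarantees do not decay faster than $n^{-1/2}$. The generative exponent \cite{DPLB} describes the dependence on $d$ for a fixed link. It equals one under Assumption \ref{ass:model}, and our concern is the dependence on the accuracy and on the link.

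\noindent\textbf{Smoothed Fisher information.} Smoothing a model to obtain a finite-sample analogue of the Fisher information is an idea of \cite{GLPV}, developed for location estimation; see also \cite{CV}. Our function $J$ also drives the state evolution of Bayes approximate message passing \cite{BKMMZ}. When $n/d$ converges, that algorithm is optimal among first-order methods with a fixed number of iterations \cite{CMW,MW}, and it has been conjectured to be optimal in polynomial time.

\noindent\textbf{Cryptographic lower bounds.} Learning with errors (LWE) \cite{Reg} and its continuous version \cite{BRST,GVV} give hardness for specific Gaussian models, such as periodic neurons \cite{SZB} and halfspaces with designed label noise \cite{DKR}. There the hard distribution is built around the periodic structure of LWE. Here the link is prescribed, and the lower bound has to match an upper bound that depends on it.

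\subsection{Our Contributions}
\begin{itemize}
\item We give a polynomial-time gradient method whose sample size is an explicit functional of the link. In a wide range it does not use the link, and it always reports a valid error bar (cf.\ Theorem \ref{thm:alg}).
\item For every monotone link, the minimax sample size for a small error $\eps$ is $\Theta(d/J(\eps))$, with universal constants, and our method attains it (cf.\ Theorem \ref{thm:stat}).
\item For H\"older links, the method is optimal among all polynomial-time estimators up to polylogarithmic factors, assuming that LWE is hard (cf.\ Theorem \ref{thm:lwe}). We are not aware of an earlier link-by-link characterization of this kind under a standard hardness assumption.
\end{itemize}

\noindent\textbf{Notation.} The letters $C,c$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants unless stated otherwise, and a tilde hides polylogarithmic factors. For $\sigma\in[0,1]$ we put $\bar\sigma=\sqrt{1-\sigma^2}$. For a unit vector $u$, let $P_u^\perp=I_d-uu^\top$. The standard Gaussian density is $\varphi$. We write $\|Z\|_{L^2}=(\E Z^2)^{1/2}$ for a random variable and $\|F\|_{L^2}=\|F(g)\|_{L^2}$ for a function on $\R$. The Lebesgue $L^1$ norm and the total variation norm are both denoted by $\|\cdot\|_1$.

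\noindent\textbf{Overview.} Section \ref{sec:alg} presents the estimator. Section \ref{sec:opt} states the optimality results and outlines the arguments, and Section \ref{sec:con} concludes. Theorems \ref{thm:alg}, \ref{thm:stat}, \ref{thm:lwe} are proved in Appendices \ref{app:alg}, \ref{app:stat}, \ref{app:lwe}, using the lemmas of Appendix \ref{app:lem}.

\section{Gradient Descent on a Learned Loss}\label{sec:alg}
\subsection{Smoothed Fisher Information}
For $\sigma\in(0,1]$, define
\[
f_\sigma(w)=\E f(w+\sigma g),\qquad b_\sigma(w)=\sigma f_\sigma'(w)=\E[gf(w+\sigma g)].
\]
Let $\omega,\xi$ be independent standard Gaussians and $y\sim{\rm Bernoulli}(f(\bar\sigma\omega+\sigma\xi))$. The \emph{score} and the \emph{information at scale $\sigma$} are
\begin{equation}\label{eq:J}
\psi_\sigma(\omega,y):=\E[\xi\mid\omega,y]=\frac{(y-f_\sigma)b_\sigma}{f_\sigma(1-f_\sigma)}(\bar\sigma\omega),
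\qquad
J(\sigma):=\E\psi_\sigma^2=\E\Big[\frac{b_\sigma^2}{f_\sigma(1-f_\sigma)}(\bar\sigma\omega)\Big].
\end{equation}
Thus $J(\sigma)/\sigma^2$ is the Fisher information of the smoothed link. We have $4\lambda^2\sigma^2\le J(\sigma)\le1$ (cf.\ Lemma \ref{lem:basic}). All our results are expressed through
\begin{equation}\label{eq:NM}
N(\eps):=\frac1{\lambda^2}+\int_\eps^1\frac1{J(t)}\,\frac{dt}t,
\qquad
M(\eps):=\int_0^\eps J(t)\,\frac{dt}t .
\end{equation}
An unrestricted estimator needs about $d/M(\eps)$ samples, because it can use the information at all scales finer than $\eps$. An efficient estimator needs about $dN(\eps)$ samples, because it has to pass through every scale coarser than $\eps$.

\subsection{The Estimator}
Fix a failure probability $\delta\in(0,1)$ and set
\[
\ell=\lceil4\log n\rceil,\qquad B=\lceil10\ell+d/\ell\rceil,\qquad D=d+\ell^2+\ell\log(1/\delta).
\]
Let $\Psi$ consist of all $\psi:\R\times\{0,1\}\to\R$ such that each $\psi(\cdot,y)$ is a piecewise polynomial of degree at most $\ell$ on at most $B$ intervals, with free knots. Least squares over $\Psi$ is a segmented regression, which dynamic programming solves in polynomial time.

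If the link is known, we may enlarge $\Psi$ at scale $\sigma$ by all multiples of the scores $\psi_t$ clipped to $[-2\sqrt\ell,2\sqrt\ell]$, for $t\in\{\sigma(1+j/n):j=0,1,\dots\}\cap[\sigma,\sqrt2\sigma]$. It suffices to evaluate these scores to accuracy $1/n$.

\begin{algorithm}[ht!]
\caption{Gradient Descent on a Learned Loss}\label{alg:main}
\begin{algorithmic}[1]
\Require data $\{(x_i,y_i)\}_{i=1}^n$, level $\delta$, a large universal constant $C_0$
\Statex Each step is tried on fresh batches of sizes $m=1,2,4,\dots$ until its test is passed. The algorithm stops when the next batch is not available.
\State \textbf{Step 1: Initialization}
\State Compute $v=\sum_{i=1}^m(2y_i-1)x_i$ and test whether $\|v\|_2^2\ge C_0mD$.
\State On success, set $u=v/\|v\|_2$ and $\sigma=1/2$.
\State \textbf{Step 2 (repeated): Refinement}
\State Draw independent $\zeta_i\sim N(0,1)$ and put $\omega_i=\bar\sigma x_i^\top u+\sigma\zeta_i$, \ $\xi_i=\sigma x_i^\top u-\bar\sigma\zeta_i$.
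\State Regress $\xi_i$ on $(\omega_i,y_i)$ by least squares over $\Psi$, with fitted values $\hat\xi\in\R^m$. Test whether $\|\hat\xi\|_2^2\ge C_0D$.
\State On success, replace $(u,\sigma)$ by $(\tilde u/\|\tilde u\|_2,\sigma/2)$, where
\begin{equation}\label{eq:update}
\tilde u=u+\frac{\sigma}{\|\hat\xi\|_2^2}\,P_u^\perp\sum_{i=1}^m\hat\xi_ix_i .
\end{equation}
\Ensure $\hat r=u$ and $\hat\eps=\sqrt2\sigma$ (any unit vector and $\hat\eps=2$ if Step 1 never succeeds)
\end{algorithmic}
\end{algorithm}

The regression in Step 2 estimates the score, which is proportional to the derivative of a smoothed log-likelihood. Hence (\ref{eq:update}) is a gradient step whose loss and stepsize are both read off the data.

\begin{theorem}[Performance of Algorithm \ref{alg:main}]\label{thm:alg}
Under Assumption \ref{ass:model}, $\|\hat r-r^*\|_2\le\hat\eps$ with probability at least $1-\delta$. Let $\eps\in(0,1)$ satisfy
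\begin{equation}\label{eq:sample}
n\ge CD\,N(\eps),
\end{equation}
and suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $\eps\ge C\ell^2/d$;
\item[(b)] $f$ and $1-f$ are log-concave;
\item[(c)] $f$ is known and $\Psi$ is enlarged as above.
\end{enumerate}
Then $\|\hat r-r^*\|_2\le\hat\eps\le\eps$ with probability at least $1-\delta$.
\end{theorem}

With $\delta=1/n$ and $d\ge\log^2n$ we have $D\asymp d$, so (\ref{eq:sample}) has no logarithmic factor. In cases (a) and (b) the algorithm uses nothing about $f$.

\begin{rem}\label{rem:logistic}
Let $f(z)=s(Rz)$ with $R\ge1$, which satisfies (b) and has $\lambda\asymp1$. We have $\E b_\sigma(\bar\sigma\omega)=\lambda\sigma$ and $\E[f_\sigma(1-f_\sigma)(\bar\sigma\omega)]\le\PP(y\ne\mathbf 1\{\omega>0\})\lesssim\sigma+1/R$. By Cauchy--Schwarz, $J(\sigma)\gtrsim\sigma^2/(\sigma+1/R)$. Theorem \ref{thm:alg} then gives the error $O(\sqrt{D/(nR)}+D/n)$. For $d\ge\log^2n$, this removes the logarithmic factors from the direction bound of \cite{MM} used in \cite[Lemma 1]{CM1}. It needs neither $n\gtrsim Rd$ nor the knowledge that the link is logistic.
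\end{rem}

\section{Optimal Error Rate}\label{sec:opt}
For constants $K\ge2$ and $\alpha\in(0,1]$, let $\mathcal F(K,\alpha)$ be the set of links with
\[
1/K\le f\le1-1/K,\qquad |f(z)-f(z')|\le K|z-z'|^\alpha,\qquad\lambda\ge1/K .
\]
In statements about this class, constants may depend on $K$ and $\alpha$.

\subsection{Statistical Limits}
\begin{theorem}[Minimax sample size]\label{thm:stat}
Under Assumption \ref{ass:model}, let $d\ge C$ and $0<\eps\le1/5$.
\begin{enumerate}
\item[(i)] If an estimator, which may depend on $f$, has error at most $\eps$ with probability at least $2/3$ for every $r^*$, then $n\ge cd/M(\eps)\ge cd$.
\item[(ii)] If $f$ is nondecreasing and $\eps\le\lambda^3$, then $N(\eps)\lesssim1/J(\eps)\lesssim1/M(\eps)$, with universal constants.
\item[(iii)] If $f\in\mathcal F(K,\alpha)$ is known and $n\ge Cd\log(1/\eps)/M(\eps)$, then least squares over a net of $\mathbb S^{d-1}$ has error at most $\eps$ with probability at least $1-e^{-d}$.
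\end{enumerate}
\end{theorem}

\begin{rem}\label{rem:mono}
Let $d\ge\log^2n$. By Theorem \ref{thm:alg} and parts (i)--(ii), the minimax sample size for any monotone link and any $\eps\le\lambda^3$ is $\Theta(d/J(\eps))$, and it is attained in polynomial time. No smoothness, symmetry or convexity is involved. For example, the cusp $f(z)=\frac12+\frac14\sign(z)\min\{|z|,1\}^\beta$ with $0\le\beta<\frac12$ has $J(\sigma)\asymp_\beta\sigma^{1+2\beta}$. Its optimal error is therefore of order $(d/n)^{1/(1+2\beta)}$.
\end{rem}

\subsection{Computational Limits}
Without monotonicity, $N(\eps)$ can be far larger than $1/M(\eps)$. We show that $N(\eps)$ is still the right quantity for efficient estimation.

In the problem ${\rm LWE}(k,q)$, a secret $\mathsf s$ is uniform on $\{\pm1\}^k$. One must recover it from independent samples
\[
\mathsf a_i\sim{\rm Unif}\big(\{0,\tfrac1q,\dots,\tfrac{q-1}q\}^k\big),\qquad
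\mathsf b_i=\mathsf a_i^\top\mathsf s+\mathsf e_i\bmod1,\qquad\mathsf e_i\sim N(0,1/q).
\]
\begin{assumption}[Subexponential LWE]\label{ass:lwe}
There is $\kappa\in(0,1/2)$ such that the following holds with $q=2^{\lceil k^\kappa\rceil}$. For every constant $C$ and all large $k$, no circuit of size $q^C$ solves ${\rm LWE}(k,q)$ with probability at least $1/2$.
\end{assumption}

This is the usual subexponential form of the assumption. Binary secrets in dimension $k$ are as hard as uniform secrets in dimension about $k/\log q$ \cite{BLPRS,Mic}, and the latter problem is supported by reductions from worst-case lattice problems \cite{Reg}.

In the next theorem, $f$, $\eps$ and $n$ may vary with $d$. An \emph{efficient estimator} is a family of randomized circuits of size $\poly(d)$, which may depend on the link.

\begin{theorem}[Optimality in polynomial time]\label{thm:lwe}
Under Assumptions \ref{ass:model}--\ref{ass:lwe}, there is $C=C(K,\alpha,\kappa)$ such that the following holds. Let $f\in\mathcal F(K,\alpha)$, $d^{-K}\le\eps\le1/5$ and
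\begin{equation}\label{eq:few}
n\le dN(\eps)/(\log d)^C .
\end{equation}
There is a link $\tilde f$ with $\|\tilde f-f\|_{L^2}^2=o(d/n)$ such that every efficient estimator $\hat r$ satisfies, for all large $d$,
\[
\sup_{r^*}\PP_{f,r^*}\big(\|\hat r-r^*\|_2>\eps\big)>e^{-d}
\qquad\text{and}\qquad
\sup_{r^*}\PP_{\tilde f,r^*}\big(\|\hat r-r^*\|_2>\eps\big)>\frac13 .
\]
\end{theorem}

Consider the confidence level $1-e^{-d}$, as in \cite[Theorems 1--2]{CM1}, at which $D\lesssim d\ell+\ell^2$. For every link in $\mathcal F(K,\alpha)$, the three theorems together give
\[
n_{\rm unrestricted}(\eps)=\tilde\Theta\big(d/M(\eps)\big),\qquad
n_{\rm efficient}(\eps)=\tilde\Theta\big(dN(\eps)\big).
\]

\begin{rem}\label{rem:gap}
Take a noisy logistic link with a small ripple, $f(z)=\frac14+\frac12s(z)+\frac18\eps^\alpha\sin(z/\eps)$. Then
\[
b_\sigma(w)=\tfrac\sigma2\E s'(w+\sigma g)+\tfrac\sigma8\eps^{\alpha-1}e^{-\sigma^2/(2\eps^2)}\cos(w/\eps).
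\]
Hence $M(\eps)\ge J(\eps)/2\gtrsim\eps^{2\alpha}$, while $J(\sigma)\asymp\sigma^2$ for $\sigma\ge\eps\sqrt{2\log(1/\eps)}$. So $\tilde O(d\eps^{-2\alpha})$ samples suffice, but efficient estimation takes $\tilde\Theta(d\eps^{-2})$.
\end{rem}

\begin{rem}\label{rem:scope}
Theorem \ref{thm:lwe} has two limitations. For the exact link $f$ it concerns confidence $1-e^{-d}$, and at constant confidence it concerns the nearby link $\tilde f$. Also, because of the polylogarithmic slack, it says nothing about the constant-factor thresholds of \cite{BKMMZ}.
\end{rem}

\subsection{Technical Overview}
\noindent\textbf{An invertibility condition for every link.} The analysis of \cite{CM1} rests on an approximate invertibility condition with a bias term and a concentration term. In Algorithm \ref{alg:main} the bias vanishes identically. The update is a weighted sum of the vectors $\tilde x_i=P_u^\perp x_i+u\xi_i/\sigma$, and the part of $\tilde x_i$ orthogonal to $r^*$ is independent of $(\omega_i,y_i)$. A step therefore multiplies the error bound by $O(\sqrt D/\|\hat\xi\|_2)$, and $\|\hat\xi\|_2^2$ gr ows like $mJ(\sigma)$. Splitting a Gaussian with added noise is known as data fission \cite{LDWR}, and the regression is a form of denoising score matching \cite{Vin}.

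\noindent\textbf{Monotone links.} We follow a level set of $f_\sigma$ as $\sigma$ grows. Along it $b_\sigma$ cannot decrease, a form of the Li--Yau inequality \cite{LY} that is related to dispersive ordering \cite{LT}. It follows that $J(\sigma)/\sigma$ is increasing up to a constant. Both integrals in (\ref{eq:NM}) are then dominated by $t\approx\eps$.

\noindent\textbf{Simulating a prescribed link.} As in \cite{GVV}, LWE yields Gaussian vectors $x_i$ together with $z_i=x_i^\top r^*$ modulo a small period. We split the link by frequency.
\begin{itemize}
\item For the high frequencies, we sum over all nearby values compatible with the known residue. We choose the period at random, so that the false values cancel on average.
\item For the low frequencies, we use a known vector near $r^*$ together with noisy linear hints, in the spirit of \cite{BD}. The hints cancel the first Hermite coefficient of the resulting error. A second moment argument, of the type in \cite{MoMo}, shows that the rest is undetectable.
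\item A narrow band between the two is discarded, which is why $\tilde f$ appears.
\end{itemize}

\section{Conclusion}\label{sec:con}
The smoothed Fisher information determines the sample size of efficient direction estimation, unconditionally for monotone links and under LWE for H\"older links. One gradient method attains it in both cases. Three questions remain open: whether Theorem \ref{thm:lwe} holds for $f$ itself at constant confidence, whether it extends to discontinuous links, and what it costs not to know a general link when $\eps\ll1/d$.

\appendix
\section{Proof of Theorem \ref{thm:alg} (Performance of Algorithm \ref{alg:main})}\label{app:alg}
We maintain the invariant
\begin{equation}\label{eq:inv}
u^\top r^*>0,\qquad\|P_{r^*}^\perp u\|_2\le\sigma\le1/2,
\end{equation}
which implies $\|u-r^*\|_2\le\sqrt2\sigma$. Each batch is analyzed conditionally on the earlier ones. Write $z_i=x_i^\top r^*$.

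\subsection{A Successful Step Halves the Error}
\begin{lem}[Invertibility condition]\label{lem:aic}
Under (\ref{eq:inv}), with probability at least $1-\delta/(2n)$, a batch in Step 2 either fails its test or produces a new pair $(u,\sigma)$ that satisfies (\ref{eq:inv}).
\end{lem}
\begin{proof}
Let $\tilde x_i=P_u^\perp x_i+u\xi_i/\sigma$ and $G_i=P_{r^*}^\perp\tilde x_i$. The variables $\omega_i$, $\xi_i$, $P_u^\perp x_i$ are independent, and $\Cov(\xi_i,z_i)=\sigma u^\top r^*$. Hence
\[
\Cov(\tilde x_i,\omega_i)=0,\qquad\Cov(\tilde x_i,z_i)=r^*,\qquad\Cov(\tilde x_i)=P_u^\perp+uu^\top/\sigma^2 .
\]
So the Gaussian vector $G_i$ is independent of $(\omega_i,z_i)$, and therefore of $(\omega_i,y_i)$. By (\ref{eq:inv}), $\Cov(G_i)\preceq2I_d$.

Condition on $\{(\omega_i,y_i)\}_{i\le m}$. The vectors $(\psi(\omega_i,y_i))_{i\le m}$ with $\psi\in\Psi$ form a union of at most $(n+1)^{2B+1}$ subspaces, each of dimension at most $2B(\ell+1)$. This dimension and the logarithm of this number are both $O(D)$. Lemma \ref{lem:standard}(b) and a union bound give, with the stated probability,
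\[
\Big\|\sum_ia_iG_i\Big\|_2\le C\sqrt D\,\|a\|_2\quad\text{for every $a$ in the union.}
\]
The fit $\hat\xi$ is the projection of $\xi$ onto one of these subspaces, so $\hat\xi^\top\xi=\|\hat\xi\|_2^2$. Thus (\ref{eq:update}) reads $\tilde u=\sigma\|\hat\xi\|_2^{-2}\sum_i\hat\xi_i\tilde x_i$, and
\[
\|P_{r^*}^\perp\tilde u\|_2\le C\sigma\sqrt D/\|\hat\xi\|_2 .
\]
This is at most $\sigma/2$ when the test is passed and $C_0$ is large. Since $\tilde u^\top u=1$, normalizing does not increase it. The new vector is then within $30^\circ$ of $r^*$ or of $-r^*$. The second case is impossible, because $u$ is within $30^\circ$ of $r^*$ and $\tilde u^\top u>0$.
\end{proof}

\subsection{Approximating the Score}
\begin{lem}\label{lem:approx}
Let $\eps/\sqrt2<\sigma\le1/2$ and $t\in[\sigma,\sqrt2\sigma]$, and suppose that $J(t)\ge C\ell^2/n$ with $C$ large. Under any of (a)--(c), some $\psi\in\Psi$ satisfies $\|\psi\|_\infty\lesssim\sqrt\ell$ and $\E(\psi-\psi_t)^2\le J(t)/4$. Here $(\omega,\xi,y)$ has the law in (\ref{eq:J}) at scale $t$.
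\end{lem}
\begin{proof}
Let $p_t(y|\omega)$ be the conditional probability of the label. Call $(\omega,y)$ \emph{typical} if $|\omega|\le\sqrt{2\ell}$ and $p_t(y|\omega)\ge e^{-\ell}$. Atypical pairs have probability at most $4e^{-\ell}\le4n^{-4}$. Since $\E\psi_t^4\le3$, they contribute $O(n^{-2})$ to $\E(\psi-\psi_t)^2$ whenever $\|\psi\|_\infty\lesssim\sqrt\ell$.

Given a typical pair, $\xi$ has density at most $e^\ell\varphi$. For $0<a\le1$, Jensen's inequality with exponent $j=\sqrt{2(\ell+1)}/a$ gives
\begin{equation}\label{eq:post}
\E[e^{a|\xi|}\mid\omega,y]\le\big(2e^{\ell+j^2a^2/2}\big)^{1/j}\le e^{2a\sqrt\ell}.
\end{equation}
In particular $|\psi_t|\le2\sqrt\ell$ at typical pairs.

\paragraph{Case (a).} Cut $[-\sqrt{2\ell},\sqrt{2\ell}]$ into cells of length at most $t/(48\sqrt\ell)$. With the two outer rays, there are at most $C\ell/\eps\le B$ pieces. Fix $y$. Put $\psi=0$ on the rays and on the cells with no typical point.

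In any other cell, choose a typical $\omega_0$ and let $L(a)=\E[e^{a\xi}\mid\omega_0,y]$, an entire function. A Gaussian change of variables gives
\[
\psi_t(\omega,y)=L'(a)/L(a)-a,\qquad a=\bar t(\omega-\omega_0)/t .
\]
Set $a_0=1/(6\sqrt\ell)$. By (\ref{eq:post}), $|L-1|\le e^{1/3}-1<1/2$ on the complex disc $|a|\le a_0$. By Cauchy's estimate, $L'/L-a$ is analytic and $O(\sqrt\ell)$ on $|a|\le a_0/2$. The cell lies in $|a|\le a_0/8$. There the Taylor polynomial of degree $\ell$ has error $O(\sqrt\ell\,4^{-\ell})=O(1/n)$, and we take it as $\psi$.

\paragraph{Case (b).} Gaussian convolution preserves log-concavity, so each $\psi_t(\cdot,y)$ is monotone. Clip it to $[-2\sqrt\ell,2\sqrt\ell]$ and round it toward zero to the set $\{0\}\cup\{\pm(4/3)^j/n:j\ge0\}$. The result is a step function with at most $10\ell\le B$ pieces. Its error at typical pairs is at most $|\psi_t|/4+1/n$.

\paragraph{Case (c).} View $\xi=(z-\bar t\omega)/t$ as a function of $t$ with $z,\omega$ fixed. Its derivative is $\dot\xi=-\xi/t+\omega/\bar t$, and
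\[
\partial_t\log p_t=-1/t-\E[\xi\dot\xi\mid\omega,y],\qquad
\partial_t\psi_t=\E[\dot\xi\mid\omega,y]-\Cov(\xi,\xi\dot\xi\mid\omega,y).
\]
While $p_t\ge e^{-\ell-1}$ and $|\omega|\le\sqrt{2\ell}$, inequality (\ref{eq:post}) with $\ell+1$ in place of $\ell$ bounds these by $C\ell/\sigma$ and $C\ell^{3/2}/\sigma$. Start at a typical pair and move to a grid value within $\sigma/n$ of $t$. Since $J\le1$ forces $n\ge C\ell^2$, the bound on $p_t$ persists, and the score changes by $O(\ell^{3/2}/n)$. Clipping does not increase this error.

\medskip
In every case $\|\psi-\psi_t\|_{L^2}\le\sqrt{J(t)}/4+O(\ell^{3/2}/n)\le\sqrt{J(t)}/2$.
\end{proof}

\subsection{Counting Samples}
\paragraph{Step 1.} The vectors $(2y_i-1)x_i$ have mean $2\lambda r^*$ and $O(1)$ sub-Gaussian marginals. By a net argument, $\|v-2m\lambda r^*\|_2\le C\sqrt{mD}$ with probability at least $1-\delta/n$. On this event, passing the test gives $\|v-2m\lambda r^*\|_2\le\|v\|_2/2$, and hence (\ref{eq:inv}). The test is passed as soon as $m\ge CD/\lambda^2$.

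\paragraph{Step 2.} Suppose that (\ref{eq:inv}) holds and $\sqrt2\sigma>\eps$. Define $t$ by $\bar t=\bar\sigma\,u^\top r^*$, so that $t\in[\sigma,\sqrt2\sigma]$. Then $z_i=\bar t\omega_i+t\xi_i^*$, where $\xi_i^*$ is standard Gaussian and independent of $\omega_i$. The correlation of $\xi_i$ and $\xi_i^*$ is $\gamma=\sigma u^\top r^*/t$, and $\gamma^2\ge3/8$. The residual $\xi_i-\gamma\xi_i^*$ is independent of $(\omega_i,z_i,y_i)$, so
\[
\E[\xi_i\mid\omega_i,y_i]=\gamma\psi_t(\omega_i,y_i).
\]
By Lemma \ref{lem:basic}, $J(t)\ge J(a)/4$ for all $a\in[\sqrt2\sigma,2\sigma]$. Therefore
\begin{equation}\label{eq:stage}
\frac1{J(t)}\le12\int_{\sqrt2\sigma}^{2\sigma}\frac{da}{aJ(a)}\le12N(\eps).
\end{equation}
With (\ref{eq:sample}), this verifies the hypothesis of Lemma \ref{lem:approx}. Take $\psi$ from that lemma and put $Z_i=2\gamma\psi\xi_i-\gamma^2\psi^2$, with $\psi$ evaluated at $(\omega_i,y_i)$. Since $\gamma\psi\in\Psi$, least squares gives $\|\hat\xi\|_2^2\ge\sum_iZ_i$. Moreover,
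\[
\E Z_i=\gamma^2\big(J(t)-\E(\psi-\psi_t)^2\big)\ge J(t)/4 .
\]
We have $|Z_i|\le C|\psi|(\sqrt\ell+|\xi_i|)$, $\E\psi^2\le3J(t)$ and $e^{-\ell}\le J(t)$. Splitting at $|\xi_i|=2\sqrt\ell$ gives $\E|Z_i|^j\le j!\,(C\ell)^{j-1}J(t)$ for $j\ge2$. By Lemma \ref{lem:standard}(a),
\[
\PP\big(\|\hat\xi\|_2^2<mJ(t)/8\big)\le2\exp(-cmJ(t)/\ell).
\]
So a batch with $m\ge CD/J(t)$ passes the test with probability at least $1-\delta/(2n)$.

\paragraph{Concluding the proof.} There are at most $n$ batches, so all the above events hold with probability at least $1-\delta$. Step 1 and Lemma \ref{lem:aic} alone give $\|\hat r-r^*\|_2\le\hat\eps$, without (\ref{eq:sample}) or (a)--(c).

Batch sizes double, so Step 1 consumes $O(D/\lambda^2)$ samples and the step at scale $\sigma$ consumes $O(D/J(t))$. The intervals in (\ref{eq:stage}) are disjoint subsets of $[\eps,1]$. Hence $O(DN(\eps))$ samples complete every step with $\sqrt2\sigma>\eps$, and $\hat\eps\le\eps$. \qed

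\section{Proof of Theorem \ref{thm:stat} (Minimax Sample Size)}\label{app:stat}
\subsection{Proof of Part (i)}
Fix a unit vector $u$ and put $\sigma=5\eps$. Choose $e^{cd}$ unit vectors $w_j\perp u$ at mutual distance at least $1/2$. The vectors $r_j=\bar\sigma u+\sigma w_j$ are more than $2\eps$ apart. Let $\mathsf Q$ be the law with $x\sim N(0,I_d)$ and $y|x\sim{\rm Bernoulli}(f_\sigma(\bar\sigma x^\top u))$. By Lemma \ref{lem:basic},
\[
{\rm KL}(\PP_{f,r_j}\|\mathsf Q^{\otimes n})=nM(5\eps)\le25nM(\eps).
\]
Lemma \ref{lem:standard}(c) gives $nM(\eps)\gtrsim d$. Finally, $M\le\log2$. \qed

\subsection{Proof of Part (ii)}
\begin{lem}[Growth of the information]\label{lem:mono}
Let $f$ be nondecreasing and $\sigma_0=1/(2\log(e/\lambda))$. For $0<t\le\sigma\le\sigma_0$ we have $J(t)/t\le CJ(\sigma)/\sigma$.
\end{lem}
\begin{proof}
The Stieltjes measure $df$ has mass at most one, and $b_\sigma(w)=\int\varphi((a-w)/\sigma)\,df(a)\in(0,1)$. For $p\in(f(-\infty),f(\infty))$, define $w_p(\sigma)$ by $f_\sigma(w_p)=p$. Let $\phi_\sigma$ be the density of $N(0,1-\sigma^2)$. Substituting $p=f_\sigma(w)$ in (\ref{eq:J}) gives
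\begin{equation}\label{eq:quantile}
\Lambda(\sigma):=\frac{J(\sigma)}\sigma=\int_{f(-\infty)}^{f(\infty)}\frac{(b_\sigma\phi_\sigma)(w_p(\sigma))}{p(1-p)}\,dp .
\end{equation}

\paragraph{Following a level set.} Let $m_1,m_2$ be the first two moments of $\Xi=(a-w)/\sigma$ under the probability measure $\varphi(\Xi)\,df(a)/b_\sigma(w)$. Differentiation gives
\[
\partial_w\log b_\sigma=m_1/\sigma,\qquad\partial_\sigma\log b_\sigma=m_2/\sigma,\qquad\partial_\sigma f_\sigma=\sigma f_\sigma''=b_\sigma m_1/\sigma .
\]
Hence $dw_p/d\sigma=-m_1$, and
\[
\frac d{d\sigma}\log b_\sigma(w_p)=\frac{m_2-m_1^2}\sigma\ge0 .
\]
Since $\sigma\le1/2$, we also have
\[
\frac d{d\sigma}\log\phi_\sigma(w_p)=\frac{w_pm_1+\sigma}{1-\sigma^2}-\frac{\sigma w_p^2}{(1-\sigma^2)^2}\ge-C(w_p^2+m_1^2).
\]
By Jensen's inequality, $e^{m_1^2/2}\le\E e^{\Xi^2/2}\le1/b_\sigma$. Altogether,
\begin{equation}\label{eq:ode}
\frac d{d\sigma}(b_\sigma\phi_\sigma)(w_p)\ge-C\Big(w_p^2+\log\frac1{b_\sigma(w_p)}\Big)(b_\sigma\phi_\sigma)(w_p).
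\end{equation}

\paragraph{Bounding the error terms.} Let $W\sim\phi_\sigma$ and $Y=\frac{b_\sigma^2}{f_\sigma(1-f_\sigma)}(W)$. Then $Y\le1$ and $\E Y=J(\sigma)=:J$. Splitting at $W^2=C\log(e/J)$ gives $\E[YW^2]\lesssim J\log(e/J)$.

H\"older's inequality, applied to $f$ and to $1-f$, gives $b_\sigma\lesssim\min\{f_\sigma,1-f_\sigma\}^{3/4}$. Thus $Y\lesssim b_\sigma(W)^{2/3}$, and by concavity
\[
\E[Y\log(1/b_\sigma(W))]\lesssim\E[Y\log(e/Y)]\le J\log(e/J).
\]

Now integrate (\ref{eq:ode}) from $t$ to $\sigma$, and then over $p$ as in (\ref{eq:quantile}). By Tonelli's theorem,
\[
\Lambda(t)\le\Lambda(\sigma)+C\int_t^\sigma\Lambda(a)\log\frac e{J(a)}\,da .
\]
Since $J(a)\ge4\lambda^2a^2$, we have $\int_0^{\sigma_0}\log(e/J(a))\,da\lesssim1$. Gronwall's inequality finishes the proof.
\end{proof}

Let $\eps\le\lambda^3$. As $\lambda\le1/\sqrt{2\pi}$, this implies $\eps\le\sigma_0$. Lemma \ref{lem:mono} gives $J(t)\lesssim(t/\eps)J(\eps)$ for $t\le\eps$, so $M(\eps)\lesssim J(\eps)$. It also gives $J(t)\gtrsim(t/\eps)J(\eps)$ on $[\eps,\sigma_0]$. Using $J(t)\ge4\lambda^2t^2$ above $\sigma_0$, we obtain
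\[
N(\eps)\lesssim\frac1{J(\eps)}+\frac1{\lambda^2\sigma_0^2}.
\]
The first term dominates, because $J(\eps)\lesssim\eps/\sigma_0\le\lambda^3/\sigma_0\lesssim\lambda^2\sigma_0^2$. \qed

\subsection{Proof of Part (iii)}
Let $\hat f_j$ be the normalized Hermite coefficients of $f$, and define
\[
\mathcal D(r):=\E\big(f(x^\top r)-f(x^\top r^*)\big)^2=2\sum_{j\ge1}\hat f_j^2\big(1-(r^\top r^*)^j\big).
\]
Suppose that $\|r-r^*\|_2\ge\eps$. If $r^\top r^*\le0$, then $\mathcal D(r)\ge2\lambda^2\gtrsim M(\eps)$. Otherwise put $\sigma=\eps/\sqrt2$. Bounding the KL divergence in Lemma \ref{lem:basic} by the $\chi^2$ divergence gives
\[
\mathcal D(r)\ge2\sum_j\hat f_j^2(1-\bar\sigma^{2j})=2\E\big(f(\bar\sigma\omega+\sigma\xi)-f_\sigma(\bar\sigma\omega)\big)^2\ge\frac{M(\sigma)}K\ge\frac{M(\eps)}{2K}.
\]
In both cases $\mathcal D(r)\ge c_1M(\eps)$. Since $M(\eps)\ge2\lambda^2\eps^2$, a net of mesh $(c\eps)^{1/\alpha}$ contains a point $r_0$ with $\mathcal D(r_0)\le c_1M(\eps)/10$. The logarithm of its size is $O(d\log(1/\eps))$.

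The excess square loss of $r$ over $r^*$ is bounded by one, has mean $\mathcal D(r)$, and has variance at most $4\mathcal D(r)$. By Lemma \ref{lem:standard}(a), with probability at least $1-e^{-d}$, its average is within $\mathcal D(r)/2+Cd\log(1/\eps)/n$ of $\mathcal D(r)$ on the whole net. The minimizer thus satisfies $\mathcal D(\hat r)\le3\mathcal D(r_0)+Cd\log(1/\eps)/n<c_1M(\eps)$. \qed

\section{Proof of Theorem \ref{thm:lwe} (Optimality in Polynomial Time)}\label{app:lwe}
In this appendix $d\to\infty$, constants depend on $K$ and $\alpha$, and \emph{negligible} means smaller than every inverse power of $d$. The main ingredient is the following unconditional reduction.

\begin{lem}[Reduction from LWE]\label{lem:red}
Let $f\in\mathcal F(K,\alpha)$, and suppose that
\begin{equation}\label{eq:red}
\log^2d\le k\le d/2,\qquad d^{-K}\le\sigma\le k^{-8/\alpha},\qquad nk^{13}J(\sigma)\le d .
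\end{equation}
There is a link $\tilde f$ with $\|\tilde f-f\|_{L^2}^2\lesssim k^8J(\sigma)$ and the following property. Suppose an efficient estimator has error at most $\sigma$ under $\tilde f$ with probability at least $2/3$, for every $r^*$. Then a circuit of size $\poly(d)$ solves ${\rm LWE}(k,q)$ with probability at least $2/3-o(1)$, whenever $d^{C_1}\le q\le2^d$. Here $C_1=C_1(K,\alpha)\ge1$.
\end{lem}

We prove it in Appendices \ref{app:split}--\ref{app:law}. Write $J=J(\sigma)$ and $\tau=k^3\sigma$. Since $J\ge4\sigma^2/K^2$, both $1/J$ and $n$ are at most $\poly(d)$. Any quantity $e^{-ck}$ is negligible, and $\sigma\le\sigma^\alpha\le k^{-8}$.

\subsection{Splitting the Link}\label{app:split}
Let $H$ be convolution with $N(0,\sigma^2)$, so that $Hf=f_\sigma$. Define
\[
h=(I-H)^kf,\qquad A=H^2f,\qquad F(z)=\E A(\bar\tau z+\tau g),\qquad\tilde f=F+h .
\]
\begin{lem}\label{lem:split}
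The function $h$ is $\alpha$-H\"older with constant $O(k)$, and
\begin{gather}
\|h\|_\infty\lesssim k^{-7},\qquad\tau\|A'\|_\infty\lesssim k^{-5},\qquad\tau^2\|A''\|_\infty\lesssim k^{-2},\label{eq:sup}\\
\tau^2\|A'\|_{L^2}^2\lesssim k^6J,\qquad\tau^4\|A''\|_{L^2}^2\lesssim k^{12}J,\qquad\|\tilde f-f\|_{L^2}^2\lesssim k^8J .\label{eq:energy}
\end{gather}
In particular, $1/(2K)\le\tilde f\le1-1/(2K)$ for large $d$.
\end{lem}
\begin{proof}
For $j\ge1$, the kernel of $I-(I-H)^j$, rescaled to $\sigma=1$, has Fourier transform $1-(1-e^{-\theta^2/2})^j$. This function and its derivative are bounded by $j(1+|\theta|)e^{-\theta^2/2}$. By Cauchy--Schwarz and Plancherel's identity, the kernel has $L^1$ norm $O(j)$. So $(I-H)^j$ is convolution with a measure of total variation $O(j)$.

This gives the H\"older bound, and also $\|h\|_\infty\lesssim k\|f-Hf\|_\infty\lesssim k\sigma^\alpha$. The derivatives of a Gaussian density integrate to zero, so $\|A^{(j)}\|_\infty\lesssim\sigma^{\alpha-j}$ for $j=1,2$. This proves (\ref{eq:sup}).

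Let $Z$ be Gaussian with $|\E Z|\le1/k$ and $|{\rm Var}Z-1|\le1/k$. On $[-\sqrt k,\sqrt k]$, its density is at most a constant times that of $N(0,1-\sigma^2)$. As $|b_\sigma|\le1$, (\ref{eq:J}) gives
\begin{equation}\label{eq:shift}
\E b_\sigma(Z)^2\lesssim J+e^{-ck}\lesssim J .
\end{equation}
We have $A'(w)=\sigma^{-1}\E b_\sigma(w+\sigma g)$ and $A''(w)=\sigma^{-2}\E[gb_\sigma(w+\sigma g)]$. The first two bounds in (\ref{eq:energy}) follow from Cauchy--Schwarz and (\ref{eq:shift}).

For the third, we compare both $F$ and $f-h$ with $f_\sigma$, using
\begin{equation}\label{eq:ftc}
f_\sigma(z+\Delta)-f_\sigma(z)=\frac\Delta\sigma\int_0^1b_\sigma(z+a\Delta)\,da,\qquad z\sim N(0,1).
\end{equation}
First, $F(z)=\E_gf_\sigma(z+\Delta)$ with $\Delta=(\bar\tau-1)z+\sqrt{\tau^2+\sigma^2}\,g$. Each $z+a\Delta$ satisfies the hypothesis of (\ref{eq:shift}), and $|\Delta|\le k\tau$ outside an event of negligible probability. Hence $\|F-f_\sigma\|_{L^2}\lesssim k^4\sqrt J$.

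Second, $f-h=\sum_{j<k}(I-H)^jf_\sigma=\mu*f_\sigma$, where the signed measure $\mu$ has total mass one and $\|\mu\|_1\lesssim k^2$. By the binomial expansion, $|\mu|$ gives mass at most $2^{k+1}e^{-8k}$ to the complement of $[-4k\sigma,4k\sigma]$. Applying (\ref{eq:shift})--(\ref{eq:ftc}) to each fixed $\Delta$ in this interval gives $\|f-h-f_\sigma\|_{L^2}\lesssim k^3\sqrt J$.
\end{proof}

\subsection{Simulating the High Frequencies}
Let the random period $p$ be $k\sigma$ plus the sum of $2k+1$ independent uniform variables on $[0,4\sigma]$. Then $k\sigma\le p\le13k\sigma$. Let $\chi$ be the indicator of $[-2k\tau,2k\tau]$ convolved with $2k+1$ uniform densities on $[-2\sigma,2\sigma]$. It equals one on $[-k\tau,k\tau]$ and vanishes outside $[-3k\tau,3k\tau]$. Define
\[
Q(z,\omega,p)=\sum_{j\in\mathbb Z}h(z+jp)\,\chi(z+jp-\omega).
\]
This depends on $z$ only through $z\bmod p$.

\begin{lem}\label{lem:comb}
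We have $|Q|\lesssim k^{-4}$, and $Q$ is $\alpha$-H\"older in $z$ with constant $\poly(d)$. If $|z-\omega|\le k\tau$, then $|\E_pQ(z,\omega,p)-h(z)|\lesssim k^32^{-k}$.
\end{lem}
\begin{proof}
The derivative of a uniform density on an interval of length $4\sigma$ has total variation $1/(2\sigma)$. Let $\varrho_j$ be the density of $jp$, for $j\ne0$. Then
\[
\|\chi^{(i)}\|_\infty\le(2\sigma)^{-i},\qquad\|\varrho_j^{(i)}\|_1\le(2\sigma)^{-i}\qquad(0\le i\le2k).
\]
The sum defining $Q$ has $O(k^3)$ nonzero terms, so Lemma \ref{lem:split} gives the first two claims.

Let $|z-\omega|\le k\tau$. The term $j=0$ equals $h(z)$, and the terms with $|j|>4k^3$ vanish. For any other $j$, put $G(t)=\chi(t-\omega)\varrho_j(t-z)$. The expectation of the $j$th term is $\int hG=\int f\,(I-H)^kG$, because $H$ is symmetric. Taylor's formula gives $\|(I-H)G\|_1\le(\sigma^2/2)\|G''\|_1$. Iterating this and applying Leibniz's rule,
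\[
\|(I-H)^kG\|_1\le(\sigma^2/2)^k\|G^{(2k)}\|_1\le(\sigma^2/2)^k\sigma^{-2k}=2^{-k}.\qedhere
\]
\end{proof}

\subsection{The Reduction}
The input is $n$ samples $(\mathsf a_i,\mathsf b_i)$ of ${\rm LWE}(k,q)$. Add an independent uniform vector on $[0,1/q)^k$ to each $\mathsf a_i$. The result $\mathsf a_i'$ is uniform on $[0,1)^k$ and independent of $\mathsf s$. Moreover $\mathsf b_i\equiv\mathsf a_i'^\top\mathsf s+\mathsf e_i'\pmod1$, where $\max_i|\mathsf e_i'|\le2k/\sqrt q$ except with negligible probability.

\paragraph{Planting the secret.} Draw a uniform orthonormal pair $(u,w')$ and set $\hat w=w'+N(0,P_u^\perp/d)$. Let $w_0$ be the projection of $w'$ onto the line through $\hat w$, and let $\rho=\|w'-w_0\|_2$. Since $\|\hat w\|_2^2\to2$ and $\hat w^\top w'\to1$ in probability, $\rho^2\to1/2$. Abort if $\rho<1/2$. Draw a uniform linear isometry $O:\R^k\to\{u,\hat w\}^\perp$, and define
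\[
w=w_0+\rho\,O\mathsf s/\sqrt k,\qquad r^*=\bar\tau u+\tau w .
\]
The reduction does not know these two vectors. Given $(u,\hat w,w_0)$, both $w'-w_0$ and $w-w_0$ are uniform on the same sphere. So $(u,w,\hat w)$ has the law of $(u,w',\hat w)$.

\paragraph{Covariates.} Draw i.i.d.\ periods $p_i$ and put $\nu_i=\tau\rho/(p_i\sqrt k)$, which is at least $\sqrt k$ for large $d$. Sample $x_i'$ from $N(0,I_k)$ conditioned on $\nu_ix_i'\equiv\mathsf a_i'\pmod1$. This is a one-dimensional discrete Gaussian in each coordinate, as in \cite{GVV}. Set
\[
x_i=Ox_i'+N(0,I_d-OO^\top),\qquad\omega_i=x_i^\top u,\qquad t_i=x_i^\top(\bar\tau u+\tau w_0)+p_i\mathsf b_i .
\]
We have $z_i:=x_i^\top r^*=x_i^\top(\bar\tau u+\tau w_0)+p_i\nu_ix_i'^\top\mathsf s$. Since $\mathsf s$ is an integer vector,
\begin{equation}\label{eq:residue}
t_i\equiv z_i+p_i\mathsf e_i'\pmod{p_i}.
\end{equation}

\paragraph{Hints.} Let $\Gamma\in\R^{n\times d}$ have rows $\eta_i(P_u^\perp x_i)^\top$, where $\eta_i=k\tau\bar\tau A'(\omega_i)$. Abort if $\|\Gamma\|_{\rm op}^2>d$. Otherwise set
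\[
T=\Gamma\hat w+N(0,I_n-\Gamma\Gamma^\top/d).
\]

\paragraph{Labels.} Draw each $y_i$ independently, with mean equal to the following quantity clipped to $[0,1]$:
\begin{equation}\label{eq:label}
A(\omega_i)+\tau^2\big(A''(\omega_i)-\omega_iA'(\omega_i)\big)+T_i/k+Q(t_i,\omega_i,p_i).
\end{equation}

\paragraph{Decoding.} Run the estimator on $\{(x_i,y_i)\}_{i\le n}$ and output $\sign(O^\top\hat r)$. We have $O^\top r^*=\tau\rho\,\mathsf s/\sqrt k$ and $\tau\rho/\sqrt k>\sigma$. So the output equals $\mathsf s$ whenever $\|\hat r-r^*\|_2\le\sigma$.

\medskip
Except with negligible probability, the functions $A,A',A'',h,\chi$ are needed only on $[-k,k]$, to inverse polynomial accuracy. They are H\"older with constants $\poly(d)$, so tables of size $\poly(d)$ can be built into the circuit. All other operations can be carried out to polynomially many bits in polynomial time.

\subsection{The Law of the Simulated Data}\label{app:law}
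It remains to show that $(r^*,\{(x_i,y_i)\}_{i\le n})$ is within $o(1)$ in total variation of a uniform $r^*$ and a sample with link $\tilde f$.

\paragraph{Idealizing the experiment.} We make three replacements, each at a cost of $o(1)$.

First, replace $t_i$ by $z_i$ in (\ref{eq:label}). By (\ref{eq:residue}) and Lemma \ref{lem:comb}, each mean changes by at most $\poly(d)q^{-\alpha/2}$. This is $o(1/n)$ when $C_1$ is large. The labels now use the LWE samples only through the $x_i$.

Second, replace the $x_i$ by i.i.d.\ standard Gaussian vectors, independent of $(u,w,\hat w)$ and of the periods. By Poisson summation, $\nu_ig\bmod1$ has density $1+O(e^{-2\pi^2\nu_i^2})$. So the law of $x_i'$, given all these variables and $O$, is negligibly far from $N(0,I_k)$. After this replacement we drop the abort on $\rho$, which has probability $o(1)$.

Third, replace $T$ by $\Gamma w+e$, with $e\sim N(0,I_n)$ independent of everything else. Given $(u,w)$, the covariates and the periods, we have $\hat w\sim N(w,P_u^\perp/d)$. So this is the exact conditional law of $T$ unless the reduction aborts. By Lemma \ref{lem:standard}(b), (\ref{eq:sup}), (\ref{eq:energy}) and (\ref{eq:red}),
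\[
\E\|\Gamma\|_{\rm op}\le\E\|\eta\|_2+\sqrt d\,\E\|\eta\|_\infty\lesssim\sqrt{nk^8J}+k^{-4}\sqrt d=o(\sqrt d).
\]
Hence aborting has probability $o(1)$.

\paragraph{The regression function.} Let $v=\tau u-\bar\tau w$. Given $r^*$, it is uniform on the unit sphere orthogonal to $r^*$. Given $(r^*,v)$, the idealized samples are i.i.d., and we drop the index $i$. With $\zeta=x^\top v$, we have $\omega=\bar\tau z+\tau\zeta$ and $\bar\tau x^\top w=\tau\omega-\zeta$. So (\ref{eq:label}) equals $S+e/k+Q(z,\omega,p)$, where
\[
S=A(\omega)-\tau\zeta A'(\omega)+\tau^2A''(\omega).
\]
Outside an event of negligible probability, $|\zeta|,|e|\le\sqrt k$ and $|z-\omega|\le k\tau$. There the clipping is inactive, by (\ref{eq:sup}), Lemma \ref{lem:comb} and $1/K\le A\le1-1/K$. Averaging over $e$ and $p$, we find that $\PP(y=1|x)$ differs from $S+h(z)$ by a function whose mean absolute value is negligible.

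Fix $z$, and expand $G(\zeta):=A(\bar\tau z+\tau\zeta)=\sum_ja_j(z)\mathsf h_j(\zeta)$ in normalized Hermite polynomials. Then $a_0=F$ and $S=G-\zeta G'+G''$. Since $\mathsf h_j''-\zeta\mathsf h_j'=-j\mathsf h_j$,
\[
S+h(z)=\tilde f(z)+U_v(x),\qquad U_v(x):=\sum_{j\ge2}(1-j)a_j(z)\mathsf h_j(x^\top v).
\]
The term of degree one has cancelled. Moreover, by (\ref{eq:energy}),
\begin{equation}\label{eq:U}
\E U_v^2\le\E\sum_jj(j-1)a_j^2=\E G''(\zeta)^2=\tau^4\|A''\|_{L^2}^2\lesssim k^{12}J .
\end{equation}

\paragraph{Second moment.} Let $\mathsf P$ be the law of one sample with link $\tilde f$ and direction $r^*$. Put
\[
L_v(x,y)=1+\frac{(y-\tilde f(z))\,U_v(x)}{\tilde f(z)(1-\tilde f(z))}.
\]
We have shown that the law of one idealized sample is within a negligible $\iota$ of the signed measure $L_v\mathsf P$. The $n$-fold products are then within $(1+\iota)^n-1=o(1)$ of each other. It therefore suffices to show that $\bar L:=\E_v\prod_iL_v(x_i,y_i)$ tends to one in $L^1(\mathsf P^{\otimes n})$.

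For two directions $v,v'$, Hermite orthogonality and (\ref{eq:U}) give
\[
\big|\E_{\mathsf P}L_vL_{v'}-1\big|=\Big|\E\frac{\sum_{j\ge2}(j-1)^2a_j(z)^2(v^\top v')^j}{\tilde f(z)(1-\tilde f(z))}\Big|\le Ck^{12}J\,(v^\top v')^2 .
\]
For independent uniform $v,v'$, the even moments of $v^\top v'$ are at most those of $N(0,1/(d-1))$. By (\ref{eq:red}),
\[
\E\bar L^2\le\E\exp\Big(\frac{Cd}k(v^\top v')^2\Big)\le\Big(1-\frac{2Cd}{k(d-1)}\Big)^{-1/2}=1+o(1).
\]
Since $\E\bar L=1$, we get $\E|\bar L-1|=o(1)$.

Thus the estimator has error at most $\sigma$ on the simulated data with probability at least $2/3-o(1)$, and on this event the reduction outputs $\mathsf s$. Fixing the best choice of random bits proves Lemma \ref{lem:red}. \qed

\subsection{Concluding the Proof}
Take $k=\lceil(C_1\log_2d)^{1/\kappa}\rceil$ and $q=2^{\lceil k^\kappa\rceil}$. For large $d$ we have $\log^2d\le k\le d/2$ and $d^{C_1}\le q\le2^d$. Put $\sigma_1=k^{-8/\alpha}$.

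Suppose first that some $\sigma\in[\eps,\sigma_1]$ satisfies $nk^{13}J(\sigma)\le d$. Lemma \ref{lem:red} provides $\tilde f$ with $n\|\tilde f-f\|_{L^2}^2\lesssim d/k^5$. By that lemma and Assumption \ref{ass:lwe}, for large $d$ there is an $r^*$ at which the event $E=\{\|\hat r-r^*\|_2>\eps\}$ has probability more than $1/3$ under $\tilde f$. The $\chi^2$ divergence of one sample under $\tilde f$ from one under $f$ is at most $2K\|\tilde f-f\|_{L^2}^2$. By Cauchy--Schwarz,
\[
1/9<\PP_{\tilde f,r^*}(E)^2\le e^{o(d)}\,\PP_{f,r^*}(E).
\]
Hence $\PP_{f,r^*}(E)>e^{-d}$.

Suppose next that no such $\sigma$ exists. Using $J(t)\ge4t^2/K^2$ above $\sigma_1$, we obtain
\[
N(\eps)\lesssim\sigma_1^{-2}+k^{13}(\log d)\,n/d .
\]
If the exponent in (\ref{eq:few}) is large enough, this forces $n=o(d)$. Theorem \ref{thm:stat}(i) then gives both claims with $\tilde f=f$. \qed

\section{Technical Lemmas}\label{app:lem}
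\begin{lem}[Properties of $J$ and $M$]\label{lem:basic}
The ratio $J(\sigma)/\sigma^2$ is nonincreasing, and $4\lambda^2\sigma^2\le J(\sigma)\le1$. Consequently $M(\sigma)\ge J(\sigma)/2$, and $M(a\sigma)\le a^2M(\sigma)$ for $1\le a\le1/\sigma$. Moreover, with ${\rm kl}$ the KL divergence between Bernoulli laws,
\[
M(\sigma)=\E\,{\rm kl}\big(f(\bar\sigma\omega+\sigma\xi),f_\sigma(\bar\sigma\omega)\big)\le\log2 .
\]
\end{lem}
\begin{proof}
Let $W$ be a Brownian motion. For $t<1$, put $X_t=f_{\sqrt{1-t}}(W_t)\in(0,1)$ and $V_t=f'_{\sqrt{1-t}}(W_t)$. Both are martingales, $dX_t=V_t\,dW_t$, and $X_t\to X_1:=f(W_1)$ almost surely. At $t=1-\sigma^2$,
\[
J(\sigma)/\sigma^2=\E\big[V_t^2/X_t+V_t^2/(1-X_t)\big].
\]
The integrand is jointly convex in $(V_t,X_t)$, so its expectation is nondecreasing in $t$. Also $J(1)\ge4\lambda^2$, and $J\le\E\xi^2=1$. The two inequalities for $M$ follow by integration.

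Let $\Phi(p)=p\log p+(1-p)\log(1-p)$, which takes values in $[-\log2,0]$. It\^o's formula, with localization and bounded convergence, gives
\[
\E\Phi(X_1)-\E\Phi(X_{1-\sigma^2})=\frac12\int_{1-\sigma^2}^1\E\frac{V_t^2}{X_t(1-X_t)}\,dt=M(\sigma).
\]
By the martingale property, the left side equals $\E\,{\rm kl}(X_1,X_{1-\sigma^2})$.
\end{proof}

\begin{lem}[Standard inequalities; see, e.g., \cite{BLM,Ver}]\label{lem:standard}\leavevmode
\begin{enumerate}
\item[(a)] (Bernstein) Let $Z_1,\dots,Z_m$ be i.i.d.\ with $\E|Z_1|^j\le\frac{j!}2Va^{j-2}$ for all $j\ge2$. Then $|\sum_i(Z_i-\E Z_i)|\le\sqrt{2mVt}+at$ with probability at least $1-2e^{-t}$.
\item[(b)] (Gordon--Chevet) Let $G\in\R^{m\times d}$ have i.i.d.\ $N(0,1)$ entries. Then $\PP(\|G\|_{\rm op}>\sqrt m+\sqrt d+t)\le e^{-t^2/2}$, and $\E\|{\rm diag}(\eta)G\|_{\rm op}\le\|\eta\|_2+\sqrt d\,\|\eta\|_\infty$ for every $\eta\in\R^m$.
\item[(c)] (Fano) For any laws $\mathsf P_1,\dots,\mathsf P_m$ and $\mathsf Q$, a test among the $\mathsf P_j$ has average success probability at most $(\max_j{\rm KL}(\mathsf P_j\|\mathsf Q)+\log2)/\log m$.
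\end{enumerate}
\end{lem}

\end{document}
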